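\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}

\title{Undetectable Disinformation and the Price of a Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study strategic disinformation in Macault's model of stochastic consensus. Agents on a finite connected graph announce draws from urns and reinforce their urns with the announcements of their neighbors. Call a strategy undetectable if the law of the messages is absolutely continuous with respect to the honest law. When the initial signals are not unanimous, we show that undetectable strategies produce exactly the absolutely continuous distributions of the consensus. Any single agent who knows the model can produce each of them while watching only his own urn and deviating finitely many times. We then price these distributions in relative entropy, for a coalition $S$ that observes the whole history and has a member who initially disagrees with a neighbor. Uniformly over densities $h$ supported in a fixed compact subinterval of $(0,1)$, the price is $\kappa_S\int h\log h+O(1)$, where $1/\kappa_S$ is the coalition's share of the sum of the squared degrees.
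\end{abstract}
\maketitle

\section{Introduction}

Platforms fight disinformation in part by searching for accounts that do not behave like ordinary users. An account that repeats one claim forever is easily found. The harder question is how much harm can be done by an account that takes care not to be found.

In the model of \citet{DG74}, where agents announce their beliefs and average them, such an account can do nothing. The dynamics are deterministic, so an observer who knows the initial beliefs notices the first deviation. \citet{M22} proposed a model in which beliefs are urns and agents announce random draws from them. Beliefs still reach a consensus, but its value is random, and a strategic announcement can now pass for an unlucky draw. Macault names strategic disinformation by members of the network as the main objective of this model, and leaves it open. We take up this question for one coalition of disinformants facing an observer who sees every message.

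\subsection{Contribution}

We call a strategy undetectable if no event of honest probability zero acquires positive probability under it. Our first result, Theorem~\ref{th:laws}, holds on every finite connected graph with non-unanimous signals. A distribution of the consensus can be produced undetectably if and only if it has a density. Moreover, one agent can achieve everything that the whole network can. He must know the graph and the prior law of the signals, but he may have a single neighbor, observe only his own urn, and deviate almost surely finitely many times. For instance, he can force the consensus into any set of positive Lebesgue measure, even a nowhere dense one.

Position in the network matters for the amount of evidence left behind, which we measure by the relative entropy of the law of the messages. Let a coalition $S$ observe the whole history, and let one of its members initially disagree with a neighbor. Our main result, Theorem~\ref{th:price}, states that the least evidence with which $S$ can give the consensus exactly the density $h$ is
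\begin{equation}\label{eq:intro}
\frac{\sum_{j\in V}d_j^2}{\sum_{i\in S}d_i^2}\,\int_0^1 h\log h\;+\;O(1),
\end{equation}
where $d_j$ is the degree of $j$. Here $h$ is any density vanishing outside $(\eta,1-\eta)$. No regularity is required, and the error is bounded in terms of the graph and $\eta$ only. Power over the shape of the consensus is thus measured by squared degrees, whereas DeGroot influence is measured by degrees.

The bounded term can be large. Proposition~\ref{pr:mean} shows that moving the expected consensus by a fixed amount requires evidence exponential in the inverse of the coalition's DeGroot weight.

\subsection{Literature}

The vulnerability of naive learning to a few agents is well documented. \citet{GJ10} relate the failure of learning to the presence of agents with non-vanishing influence. \citet{AOP10} study forceful agents, \citet{MV20} study two competing influencers, and \citet{AAAP21} modify DeGroot's rule to make it robust to bots. \citet{EGN26} compare several models of opinion manipulation, including control through lying. Our disinformants face a different constraint, which is that their messages must remain statistically plausible.

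Synchronization of interacting P\'olya urns was proved by \citet{DLM14} for mean-field interaction and by \citet{ACG17} on networks; see \citet{DKS26} for a recent general framework. In their closely related model, \citet{ACG17} show that the limit has no atom in $(0,1)$, and the sum of the squared influence weights appears in their central limit theorem. Atoms at the endpoints are studied by \citet{ACG22}, whose argument we adapt in Lemma~\ref{le:honest}. For a single urn with multiple draws, absolute continuity of the limit goes back to \citet{CW05}. These works concern urns without strategic agents. We know of no earlier description of the limit laws that a part of an urn network can impose.

Absolute continuity as a criterion of plausibility is familiar from \citet{KL93}. Relative entropy measures the stealth of attacks on linear control systems in \citet{BPG17}, where it is counted per unit of time; we count its total. Formula \eqref{eq:intro} is modeled on the result of \citet{F85} that the least relative entropy needed to give a Brownian motion a terminal law is the relative entropy of that law; see also \citet{DP91}, \citet{BD98} and \citet{L13}. We borrow from this theory the logarithm of the heat flow as a potential. For a weighted sum of Brownian motions, only some of which are controlled, the factor in \eqref{eq:intro} follows from F\"ollmer's result by scaling. For urns the controls are bounded, the agents disagree, and weak approximation by a diffusion is too coarse to treat arbitrary densities. We deal with these obstacles by a corrected potential, a restart argument and convex duality.

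\section{The Model}

\subsection{Beliefs and communication}

Let $G=(V,E)$ be a simple connected graph with $N\ge2$ vertices, adjacency matrix $(a_{ij})$ and degrees $d_i$. Put
\[
P_{ij}=\frac{a_{ij}}{d_i},\qquad L=I-P,\qquad \pi_i=\frac{d_i}{\sum_j d_j}.
\]
The $\pi_i$ are the DeGroot weights.

Each agent $i$ starts with an urn containing one ball, his signal. We write $Z_i^0=1$ if it is black (the wrong state) and $Z_i^0=0$ if it is white. In round $t\ge1$ all agents simultaneously announce a color $X_i^t\in\{0,1\}$, and each adds one ball of the announced color for each neighbor. The number and the proportion of black balls in urn $i$ are then
\[
B_i^t=Z_i^0+\sum_{s\le t}\sum_j a_{ij}X_j^s,\qquad Z_i^t=\frac{B_i^t}{1+d_it}.
\]
An \emph{honest} agent announces black in round $t+1$ with probability $Z_i^t$, independently of the others. Let $\PP$ be the law of the \emph{transcript} $(Z^0,X^1,X^2,\dots)$ when everybody is honest, and let $(\mathcal F_t)$ be its filtration. The \emph{consensus} $\bar Z$ is the common limit of the $Z_i^t$, which exists $\PP$-almost surely (Lemma~\ref{le:honest}). The law of $Z^0$ is arbitrary, subject to the following standing assumption.

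\begin{assumption}\label{as:both}
Almost surely, the signals are not all equal.
\end{assumption}

This covers fixed non-unanimous signals, and Macault's independent signals conditioned on not being unanimous. With unanimous signals the honest transcript is constant and every deviation is visible.

\subsection{Disinformants}

A \emph{coalition} is a nonempty set $S\subseteq V$. Its members choose their announcements jointly, as a possibly random function of the past, while the other agents are honest. Let $\mathcal Q_S$ be the set of the resulting laws of the transcript. Thus $\QQ\in\mathcal Q_S$ means that $Z^0$ has the same law as under $\PP$ and that, given $\mathcal F_t$, the variables $X_j^{t+1}$, $j\notin S$, are Bernoulli$(Z_j^t)$, independent of each other and of $(X_i^{t+1})_{i\in S}$.

\begin{definition}
A strategy with law $\QQ$ is \emph{undetectable} if $\QQ\ll\PP$. Its \emph{evidence} is the relative entropy $H(\QQ|\PP)=\E_\QQ\log(d\QQ/d\PP)$, which is infinite if $\QQ\not\ll\PP$.
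\end{definition}

Undetectability means that the power of any sequence of tests tends to zero if their false alarm probability does. A test with a fixed false alarm probability may still have power. The evidence limits that power through the standard inequality $\QQ(A)\log(1/\PP(A))\le H(\QQ|\PP)+\log2$. We often use the chain rule: the evidence is the expected sum, over rounds, of the relative entropies of the conditional laws of the coalition's announcements.

We also consider a much smaller class of strategies. A strategy of one agent is \emph{local} if it uses only the past contents of his own urn and private randomization. It may depend on $G$ and on the law of $Z^0$. In each round he either plays honestly or \emph{intervenes}, that is, announces a color of his choice among those present in his urn.

\subsection{Example}

Define
\[
\kappa_S=\frac{\sum_{j\in V}d_j^2}{\sum_{i\in S}d_i^2}=\frac{\sum_{j\in V}\pi_j^2}{\sum_{i\in S}\pi_i^2}.
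\]
Take three agents in a line, the middle one having the only black signal. The middle agent has $\kappa_S=3/2$ and the coalition of the two end agents has $\kappa_S=3$, although both have DeGroot weight $1/2$. By Theorem~\ref{th:price}, confining the consensus to a short interval of length $\ell$ around $0.9$ costs the former $\frac32\log(1/\ell)+O(1)$ and the latter $3\log(1/\ell)+O(1)$.

On a regular graph, $\kappa_S=N/|S|$. On a star, $\kappa_S$ equals $N/(N-1)$ for the center, $N$ for all the leaves together, and $N(N-1)$ for one leaf.

\section{Results}

Fix $\eta\in(0,1/2)$ and let $J=(\eta,1-\eta)$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $G$ and $\eta$ and may change from line to line.

\subsection{Urn dynamics}

Suppose that the proportions at time $t\ge1$ are $z$ and that the next announcements are $X$. Put $\xi=X-z$. The new proportions satisfy $z_j'-z_j=((PX)_j-z_j)/(t+1+1/d_j)$. Hence
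\begin{equation}\label{eq:dyn}
z'=z+\frac{-Lz+P\xi}{t}+O(t^{-2}),\qquad \pi\cdot z'=\pi\cdot z+\frac{\pi\cdot\xi}{t}+O(t^{-2}).
\end{equation}
Define the disagreement $D(z)\ge0$ by $D(z)^2=\sum_j\pi_j(z_j-\pi\cdot z)^2$, and write $M_t=\pi\cdot Z^t$ and $D_t=D(Z^t)$.

The matrix $L$ is self-adjoint and positive semidefinite in $\ell^2(\pi)$, and its kernel is spanned by $\one$. Let $\lambda$ be the minimum of $1/2$ and its smallest nonzero eigenvalue. With $\bar z=z-(\pi\cdot z)\one$,
\[
D(z')^2\le\|z'-(\pi\cdot z)\one\|_\pi^2\le\Big(1-\frac{2\lambda}t\Big)D(z)^2+\frac2t\langle\bar z,P\xi\rangle_\pi+O(t^{-2}).
\]
Therefore, for $0<\eps\le\lambda$,
\begin{equation}\label{eq:dis}
(t+1)^\eps D(z')^2-t^\eps D(z)^2\le-\lambda t^{\eps-1}D(z)^2+\ell(\xi)+O(t^{\eps-2}),
\end{equation}
where $\ell$ is a linear form, depending on $t$ and $z$, with coefficients $O(t^{\eps-1})$.

\begin{lemma}\label{le:honest}
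Under honest play from any proportions at time $t\ge1$, all proportions converge almost surely to a common limit $\bar Z$, and $\E(\bar Z-M_t)^2\le C/t$. Under $\PP$ we have $\E D_t^2\le Ct^{-\lambda}$, and $0<\bar Z<1$ almost surely.
\end{lemma}

\begin{proof}
By \eqref{eq:dyn}, the increments of $M_t$ are martingale differences of size $O(1/t)$ plus terms $O(t^{-2})$. This gives the convergence of $M_t$ and the first bound. By \eqref{eq:dis} with $\eps=\lambda$, the process $t^\lambda D_t^2$ is a nonnegative supermartingale up to summable deterministic errors. It is thus bounded almost surely and in $L^1$.

For the last claim let $b_t=\sum_iB_i^t/\sum_id_i$, so that $tM_t\le b_t\le(t+1)M_t$. The increment $b_{t+1}-b_t=\pi\cdot X^{t+1}\in[0,1]$ has conditional mean $M_t$, hence conditional variance at most $M_t$. So $b_t/t$ is a supermartingale and $b_t/(t+1)$ is a submartingale. Given $\mathcal F_t$, the future change in the martingale part of the latter has variance at most
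\[
\frac{b_t}t\sum_{s\ge t}\frac1{(s+2)^2}\le\frac{b_t}{t(t+1)}.
\]
On $\{\bar Z=0\}$ this change is at most $-b_t/(t+1)$. Chebyshev's inequality gives $\PP(\bar Z=0\mid\mathcal F_t)\le2/b_t$. An agent with a black signal announces black infinitely often, by the conditional Borel--Cantelli lemma. Hence $b_t\to\infty$ and $\PP(\bar Z=0)=0$. Exchanging the colors gives $\PP(\bar Z=1)=0$.
\end{proof}

\subsection{Steering from one urn}

We first show that one agent can bring $M_T$ within $O(T^{-1/2})$ of a target, although he does not observe it.

\begin{lemma}\label{le:steer}
There is $\beta\in(0,1/8]$, depending only on $G$, with the following property. Let $i\in V$, $x\in J$, $t\ge1$, and $T=2^Nn$ for an integer $n\ge t^2$. Agent $i$ has a rule for his announcements in rounds $t+1,\dots,T$, using only his own urn, such that for every value of $Z^t$, if the others are honest,
\[
\|M_T-x\|_{L^k}\le C_kT^{-1/2},\qquad\|D_T\|_{L^k}\le C_kT^{-\beta}\qquad(1\le k<\infty).
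\]
\end{lemma}

\begin{proof}
Write $\mathcal O(a)$ for a random variable whose $L^k$ norm is at most $C_ka$ for every finite $k$. Let $Y^s=Z^s-x\one$, and let $\chi^{s+1}$ be $X^{s+1}$ minus its conditional mean.

\emph{Approach.} Until round $n$, agent $i$ announces black with probability $x$. If $\Pi$ is the diagonal matrix that erases coordinate $i$, then
\[
Y^{s+1}=\Big(I+\frac{P\Pi-I}s\Big)Y^s+\frac{P\chi^{s+1}}s+O(s^{-2}).
\]
Since $G$ is connected, $w=\sum_{k\ge0}(P\Pi)^k\one$ is finite. We have $P\Pi w=w-\one\le(1-2\beta)w$ for some $\beta\in(0,1/8]$, which we choose to work for all $i$. In the norm $\max_j|y_j|/w_j$, the matrix in the recursion has norm at most $1-2\beta/s$. Iterating and applying Burkholder's inequality to the noise, we obtain
\[
Y^n=\mathcal O\big((t/n)^{2\beta}\big)=\mathcal O(n^{-\beta}).
\]

After round $n$, let $Z_i^s+u_s$ be the conditional probability that $i$ announces black in round $s+1$. With $e_i$ the $i$th basis vector,
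\begin{equation}\label{eq:Y}
Y^{s+1}=\Big(I-\frac Ls\Big)Y^s+\frac{P(u_se_i+\chi^{s+1})}s+O(s^{-2}),
\end{equation}
and the matrices $I-L/s$ are stochastic.

\emph{Measurement.} Agent $i$ is honest in rounds $n+1,\dots,T/2$. For $0\le k<N$ we have $\prod_{s=n}^{2^kn-1}(I-L/s)=2^{-kL}+O(1/n)$, so
\[
Y^{2^kn}=2^{-kL}Y^n+\mathcal O(n^{-1/2}).
\]
Choose a polynomial $\sum_{k<N}c_ky^k$ that equals $1$ at $y=1$ and vanishes at the other eigenvalues of $2^{-L}$. Then $\sum_kc_k2^{-kL}=\one\pi^\top$. The agent can therefore compute
\[
\hat M=\sum_{k<N}c_kZ_i^{2^kn}=M_n+\mathcal O(n^{-1/2}).
\]

\emph{Correction.} Let $u=(x-\hat M)/(\pi_i\log2)=\mathcal O(n^{-\beta})$. In the remaining rounds he announces black with probability $Z_i^s+u$, truncated to $[0,1]$. As $|u_s|\le|u|$, equation \eqref{eq:Y} gives $Y^s=\mathcal O(n^{-\beta})$ for $n\le s\le T$, which bounds $D_T$. Truncation requires $|Y_i^s|+|u|\ge\eta$. Thus, for $T/2\le s<T$,
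\[
|u_s-u|\le|u|\big((|Y_i^s|+|u|)/\eta\big)^{1/(2\beta)}=\mathcal O(n^{-1/2}).
\]
Finally,
\[
M_T=M_n+\pi_i\sum_{s=T/2}^{T-1}\frac{u_s}s+\mathcal O(n^{-1/2})=M_n+x-\hat M+\mathcal O(n^{-1/2})=x+\mathcal O(n^{-1/2}).\qedhere
\]
\end{proof}

\subsection{A potential for the evidence}

Fix a coalition $S$ and write $\kappa=\kappa_S$. Put $\eps=\min(\beta,\lambda/2)$ and $\delta=\eps/5\le1/40$. Choose a smooth function $\varphi$ on $[0,1]$ with $\varphi'>0$ and
\begin{equation}\label{eq:phi}
\varphi'(m)^2\,m(1-m)\sum_j\pi_j^2=1\qquad\text{for }m\in J':=[\eta/2,1-\eta/2].
\end{equation}
Let $\gamma_\theta$ be the centered Gaussian density of variance $\theta$. From $(w-y')^2\le2(w-y)^2+2(y-y')^2$ we get
\begin{equation}\label{eq:harnack}
\gamma_\theta(w-y)\le\sqrt2\,e^{(y-y')^2/(2\theta)}\,\gamma_{2\theta}(w-y').
\end{equation}

Let $f\ge0$ be a Borel function on $\mathbb R$ that vanishes outside $\varphi(J)$ and has $\int f\le2$. Let $g$ be either $1+f$ or, if $\int f>0$, $f$ itself. Define
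\[
v_t(z)=\log\,(g*\gamma_{1/t})\big(\varphi(\pi\cdot z)\big),\qquad\Phi_t^\pm(z)=\kappa v_t(z)\pm t^\eps D(z)^2.
\]
Consider one round started from $z$ at time $t$. Let $p$ be the honest law of the coalition's announcements $X_S$. Write $\E_q$ for expectation when $X_S$ has law $q$ and the others are honest, and put $\Delta\Phi^\pm=\Phi_{t+1}^\pm(z')-\Phi_t^\pm(z)$.

\begin{lemma}\label{le:step}
There are $t_*$ and $C$, independent of $g$, such that the following holds whenever $t\ge t_*$ and $v_t(z)\ge-t^\delta$.
\begin{enumerate}
\item[(i)] For every $q$, $\ \E_q\Delta\Phi^+\le H(q|p)+Ct^{-1-\delta}$.
\item[(ii)] For some $q\ll p$,
\[
\E_q\Delta\Phi^-\ge H(q|p)-Ct^{-1-\delta}\quad\text{and}\quad\E_qe^{-\Delta\Phi^-/\kappa}\le1+Ct^{-1-\delta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Derivatives.} Let $m=\pi\cdot z$ and $v(\theta,y)=\log(g*\gamma_\theta)(y)$. For $\theta\in[1/(t+1),1/t]$ and $1\le k\le4$, split the convolution $f*\gamma_\theta^{(k)}$ at distance $t^\delta\sqrt\theta$. This gives
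\[
|\partial_y^k(g*\gamma_\theta)|\le Ct^{k(1/2+\delta)}\,g*\gamma_\theta+Ce^{-t^{2\delta}/4}.
\]
Hence $|\partial_y^kv|\le Ct^{k(1/2+\delta)}$ wherever $v\ge-2t^\delta$. Since
\begin{equation}\label{eq:heat}
\partial_\theta v=\tfrac12\big(\partial_y^2v+(\partial_yv)^2\big),
\end{equation}
a derivative in $\theta$ counts as two derivatives in $y$ in these bounds.

One round moves the point $(1/t,\varphi(m))$ within a rectangle with sides $O(t^{-2})$ and $O(t^{-1})$. Along a segment in this rectangle, $v$ drops by at most $Ct^{\delta-1/2}$ as long as the bounds hold. So for large $t$ they hold on the whole rectangle. At the initial point put
\[
a=\frac{\partial_yv}t=O(t^{-1/2+\delta}),\qquad b=\frac{\partial_y^2v}{t^2}=O(t^{-1+2\delta}).
\]
If $m\notin J'$, then $\varphi(m)$ is at distance at least $c$ from $\varphi(J)$. The derivatives of $g*\gamma_{1/t}$ there are $O(e^{-ct})$, so in this case $a^2+|b|=O(t^{-2})$.

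\emph{Expansion.} Let $\zeta=\varphi'(m)\,\pi\cdot\xi$ and $\zeta_S=\varphi'(m)\sum_{i\in S}\pi_i\xi_i$. Taylor's formula, \eqref{eq:dyn} and \eqref{eq:heat} give
\[
v_{t+1}(z')-v_t(z)=a\zeta+\frac b2(\zeta^2-1)-\frac{a^2}2+O(t^{-3/2+3\delta}).
\]
Put $D=D(z)$ and $r=t^{-1-\delta}+t^{-1+2\delta}D$. Under $p$ the $\xi_j$ are independent and centered, with variances $m(1-m)+O(D)$. Using \eqref{eq:phi} if $m\in J'$, and the smallness of $a$ and $b$ otherwise, we find
\begin{equation}\label{eq:var}
(a^2+|b|)\big(|\E_p\zeta^2-1|+|\E_p\zeta_S^2-1/\kappa|\big)=O(r).
\end{equation}
With $\ell$ as in \eqref{eq:dis}, define
\[
R^\pm=\frac b2(\zeta^2-1)-\frac{a^2}2\pm\frac{\ell(\xi)}\kappa,\qquad\Gamma^\pm=a\zeta+R^\pm.
\]
Then
\begin{equation}\label{eq:Gamma}
\Delta\Phi^+\le\kappa\Gamma^+-\lambda t^{\eps-1}D^2+Cr,\qquad\Delta\Phi^-\ge\kappa\Gamma^-+\lambda t^{\eps-1}D^2-Cr.
\end{equation}
We have $R^\pm=O(t^{-1+5\delta})$ and $\E_pR^\pm=-a^2/2+O(r)$. The quantities $|a|^3$, $|aR^\pm|$ and $(R^\pm)^2$ are $O(t^{-3/2+6\delta})$, hence $O(r)$. Errors of order $r$ are absorbed by the disagreement terms in \eqref{eq:Gamma}: since $\eps=5\delta$, maximizing over $D$ shows that for any constants $C,c>0$,
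\begin{equation}\label{eq:absorb}
Cr-ct^{\eps-1}D^2\le\Big(C+\frac{C^2}{4c}\Big)t^{-1-\delta}.
\end{equation}

\emph{Proof of (i).} Let $\psi(X_S)$ be the average of $\kappa\Gamma^+$ over the announcements of the honest agents. It equals $\kappa a\zeta_S$ plus the corresponding average of $\kappa R^+$. By the Gibbs variational inequality and \eqref{eq:var},
\[
\kappa\E_q\Gamma^+-H(q|p)\le\log\E_pe^\psi=\frac{\kappa^2a^2}2\E_p\zeta_S^2-\frac{\kappa a^2}2+O(r)=O(r).
\]
Now apply \eqref{eq:Gamma} and \eqref{eq:absorb}.

\emph{Proof of (ii).} Take $q=(1+\kappa a\zeta_S)p$, which is a probability for large $t$. As $\E_p\zeta\zeta_S=\E_p\zeta_S^2$, estimate \eqref{eq:var} gives
\[
H(q|p)=\frac{\kappa a^2}2+O(r),\qquad\E_q\Gamma^-=\frac{a^2}2+O(r),\qquad\E_q(\Gamma^-)^2=a^2+O(r).
\]
Thus $\kappa\E_q\Gamma^-=H(q|p)+O(r)$ and $\E_qe^{-\Gamma^-}=1+O(r)$. Apply \eqref{eq:Gamma} and \eqref{eq:absorb} again.
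\end{proof}

Part (i) limits how far a coalition can concentrate the consensus.

\begin{lemma}\label{le:upper}
Let $f\ge0$ be Borel, vanishing outside $\varphi(J)$, with $\int f\le1$. Start from proportions $z$ at time $t\ge t_*$, and let $S$ use a strategy whose evidence $H$, counted from that time, is finite. Then
\[
\kappa\,\E\log\big(1+f(\varphi(\bar Z))\big)\le\kappa\log\big(1+(f*\gamma_{1/t})(\varphi(\pi\cdot z))\big)+t^\eps D(z)^2+H+Ct^{-\delta}.
\]
In particular, under honest play from $z$ at time $t$, every Borel set $A\subseteq J$ satisfies
\begin{equation}\label{eq:spread}
\Pr(\bar Z\in A)\le2\,(\one_{\varphi(A)}*\gamma_{1/t})(\varphi(\pi\cdot z))+C\big(t^\eps D(z)^2+t^{-\delta}\big).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $f$ is lower semicontinuous, and allow $\int f\le2$. Take $g=1+f$. Then $v_s\ge0$, so Lemma~\ref{le:step}(i) applies in every round and yields $\kappa\,\E v_n(Z^n)\le\Phi_t^+(z)+H+Ct^{-\delta}$ for all $n\ge t$. Since $H<\infty$, we have $M_n\to\bar Z$ almost surely, and so $\liminf v_n(Z^n)\ge\log(1+f(\varphi(\bar Z)))$. Fatou's lemma gives the claim.

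By the Vitali--Carath\'eodory theorem, a general $f$ is an $L^1$ limit of lower semicontinuous majorants. These may be taken to vanish outside the open set $\varphi(J)$, and the inequality passes to the limit.

For \eqref{eq:spread}, take $f=c\one_{\varphi(A)}$ with $c=\min(1,1/|\varphi(J)|)$, and use $\log(1+c)\ge c/2$ and $\log(1+y)\le y$.
\end{proof}

\subsection{Attainable distributions}

\begin{theorem}\label{th:laws}
Under Assumption~\ref{as:both}, let $S$ be a coalition and $i\in S$. For a probability measure $\mu$ on $[0,1]$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mu$ is absolutely continuous with respect to Lebesgue measure.
\item[(b)] The consensus has law $\mu$ under some undetectable strategy of $S$.
\item[(c)] The consensus has law $\mu$ under some local strategy of $i$ with almost surely finitely many interventions, all other agents being honest.
\end{enumerate}
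\end{theorem}

\begin{proof}
(c)$\Rightarrow$(b). Let $\QQ$ be the law of the strategy, and let $\QQ^{(n)}$ be the law obtained by following it for $n$ rounds and playing honestly afterwards. Every history of length $n$ that can arise has positive honest probability, so $\QQ^{(n)}\ll\PP$. If $\PP(A)=0$, the probability that $A$ occurs with no intervention after round $n$ is at most $\QQ^{(n)}(A)=0$. Letting $n\to\infty$ gives $\QQ(A)=0$.

(b)$\Rightarrow$(a). If $A\subseteq J$ is Lebesgue null, then \eqref{eq:spread} and Lemma~\ref{le:honest} give
\[
\PP(\bar Z\in A)\le C(t^{\eps-\lambda}+t^{-\delta})\longrightarrow0.
\]
Since $\eta$ is arbitrary and $0<\bar Z<1$ almost surely, the honest law of $\bar Z$ is absolutely continuous. The same follows under any $\QQ\ll\PP$.

(a)$\Rightarrow$(c). The measure $\mu$ is a countable mixture of absolutely continuous laws, each carried by an interval $(\eta,1-\eta)$. The agent can draw the component privately, so we may assume $\mu(J)=1$. He will make successive attempts, each realizing a fixed fraction of what remains of $\mu$.

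Let $(\mathcal G_t)$ be his filtration, including his private randomization. We construct local strategies $\sigma_n$, each intervening only before a deterministic time, and $(\mathcal G_t)$-stopping times $\tau_n$. The event $\{\tau_n<\infty\}$ means that the first $n$ attempts have been abandoned. Writing $\QQ_n$ for probability under $\sigma_n$, we require that
\[
\mu_n:=\mu-\QQ_n(\tau_n=\infty,\ \bar Z\in\cdot\,)
\]
be a nonnegative measure. Its mass is $|\mu_n|=\QQ_n(\tau_n<\infty)$. Let $\sigma_0$ be honest play and $\tau_0=0$. If $\mu_n=0$ we are done, so assume otherwise and put $\bar\mu=\mu_n/|\mu_n|$.

\emph{One attempt.} As $\sigma_n$ is undetectable, Lemma~\ref{le:honest} shows that urn $i$ eventually contains both colors. Choose $t>n$, later than all interventions of $\sigma_n$, such that the event
\[
\mathcal E=\{\tau_n\le t,\ 0<Z_i^t<1\}
\]
has probability at least $|\mu_n|/2$. An attempt consists in drawing $x$ from $\bar\mu$ at time $t$, applying Lemma~\ref{le:steer} until a time $T$, and playing honestly afterwards. Let $\QQ'$ denote probability given $\mathcal E$ when the attempt is made, and let $\rho$ be the law of $\bar Z$ under $\QQ'$. We claim that, if $T$ is large enough,
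\begin{equation}\label{eq:dom}
\rho(A)\le C_1\bar\mu(A)+\tfrac18\qquad\text{for all Borel }A\subseteq[0,1],
\end{equation}
where $C_1\ge1$ depends only on $G$ and $\eta$.

Indeed, by Lemma~\ref{le:steer}, $|M_T-x|\le CT^{-1/2}$ outside an event of probability $1/32$, and $\E\,T^\eps D_T^2\to0$. Apply \eqref{eq:spread} at time $T$, and then \eqref{eq:harnack} with $y=\varphi(M_T)$ and $y'=\varphi(x)$. With $\tilde\mu$ the image of $\bar\mu$ under $\varphi$, we obtain
\[
\rho(A)\le\QQ'(\bar Z\notin J)+\tfrac1{16}+C_1\,(\tilde\mu*\gamma_{2/T})\big(\varphi(A\cap J)\big)+o(1),
\]
uniformly in $A$ as $T\to\infty$. The first term tends to zero, because $\bar Z-x\to0$ in probability and $x$ has a fixed law on the open set $J$. Since $\tilde\mu$ has a density, $\tilde\mu*\gamma_{2/T}\to\tilde\mu$ in total variation. This proves \eqref{eq:dom}. Fix such a $T$.

\emph{When to abandon it.} By the Hahn decomposition there is a Borel set $A$ such that $\rho\le8C_1\bar\mu$ on $A$ and $\rho\ge8C_1\bar\mu$ on $A^c$. Then $C_1\bar\mu(A^c)\le1/8$, so $\rho(A^c)\le1/4$ by \eqref{eq:dom}. Let
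\[
\tau'=\inf\big\{s\ge T:\ \QQ'(\bar Z\notin A\mid\mathcal G_s)\ge\tfrac12\big\}.
\]
Doob's maximal inequality gives $\QQ'(\tau'<\infty)\le1/2$. The variable $\bar Z=\lim Z_i^s$ is $\mathcal G_\infty$-measurable. By L\'evy's zero--one law, $\bar Z\in A$ almost surely on $\{\tau'=\infty\}$.

\emph{Iteration.} The strategy $\sigma_{n+1}$ follows $\sigma_n$, except that on $\mathcal E$ it makes the attempt with probability $1/(8C_1)$. Put $\tau_{n+1}=\tau'$ if the attempt is made, and $\tau_{n+1}=\max(\tau_n,t)$ otherwise. Then
\[
\mu_n-\mu_{n+1}=\frac{\QQ_n(\mathcal E)}{8C_1}\,\QQ'(\tau'=\infty,\ \bar Z\in\cdot\,)\le\frac{|\mu_n|}{8C_1}\,\rho(\,\cdot\cap A)\le\mu_n,
\]
and this measure has mass at least $|\mu_n|/(32C_1)$. Hence $\mu_{n+1}\ge0$ and $|\mu_n|\to0$.

On each finite horizon the strategies $\sigma_n$ eventually coincide, so they define a local strategy $\sigma$. Run all of them with the same randomness. Then $\sigma$ agrees with $\sigma_n$ on $\{\tau_n=\infty\}$, and these events increase to an event of probability one. So $\sigma$ intervenes finitely often, and the consensus has law $\lim(\mu-\mu_n)=\mu$.
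\end{proof}

No coalition can thus undetectably give positive probability to a prescribed value of the consensus, while every agent can confine it to any set of positive measure. The next section determines what this costs.

\section{The Price of a Consensus}

\subsection{The price of a distribution}

For a probability measure $\mu$ on $[0,1]$, define
\[
\mathcal C_S(\mu)=\inf\big\{H(\QQ|\PP):\ \QQ\in\mathcal Q_S,\ \QQ\ll\PP,\ \bar Z\text{ has law }\mu\text{ under }\QQ\big\},
\]
with $\inf\emptyset=\infty$. Here the coalition may use the whole history. Put $\Ent(\mu)=\int_0^1h\log h\in[0,\infty]$ if $\mu$ has a density $h$, and $\Ent(\mu)=\infty$ otherwise.

A disinformant cannot plausibly announce a color that his urn does not contain. The next assumption ensures that the coalition need not wait for both colors to reach it.

\begin{assumption}\label{as:doubt}
Almost surely, some member of $S$ has a neighbor whose signal differs from his own.
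\end{assumption}

\begin{theorem}\label{th:price}
Under Assumption~\ref{as:doubt}, for every $\eta\in(0,1/2)$ there is $C=C(G,\eta)$ such that every probability measure $\mu$ carried by $(\eta,1-\eta)$ satisfies
\[
\kappa_S\Ent(\mu)-C\ \le\ \mathcal C_S(\mu)\ \le\ \kappa_S\Ent(\mu)+C.
\]
The infimum defining $\mathcal C_S(\mu)$ is attained when it is finite.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Suppose that $\QQ\in\mathcal Q_S$ has finite evidence and gives $\bar Z$ the law $\mu$. By Theorem~\ref{th:laws}, the image of $\mu$ under $\varphi$ has a density $f$, which we take to vanish outside $\varphi(J)$. Apply Lemma~\ref{le:upper} conditionally on $\mathcal F_{t_*}$ and take expectations. Since $f*\gamma_{1/t_*}\le\sqrt{t_*}$, the chain rule gives
\[
\kappa\int f\log(1+f)\le H(\QQ|\PP)+C.
\]
Also $\int f\log f=\Ent(\mu)-\int\log\varphi'\,d\mu\ge\Ent(\mu)-C$. The lower bound follows.

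\emph{The dual problem.} For a continuous function $F$ on $[0,1]$, let
\[
\Lambda(F)=\sup\big\{\E_\QQ F(\bar Z)-H(\QQ|\PP):\ \QQ\in\mathcal Q_S,\ H(\QQ|\PP)<\infty\big\}.
\]
This is the value to a coalition that earns $F(\bar Z)$ and pays for its evidence. We establish the following lemma.

\begin{lemma}\label{le:value}
$\Lambda(F)\ge\kappa\log\int_Je^{F(x)/\kappa}\,dx-C$, with $C$ independent of $F$.
\end{lemma}

To prove Lemma~\ref{le:value}, add a constant to $F$ so that
\[
f=e^{F\circ\varphi^{-1}/\kappa}\,\one_{\varphi(J)}
\]
has integral one. As $\varphi'$ is bounded above and away from zero, it suffices to show $\Lambda(F)\ge-C$. We use the potentials associated with $g=f$.

Call a state $(t,z)$ \emph{doubtful} if $t\ge1$, $z$ is a vector of proportions for urns of sizes $1+d_jt$, and $0<z_i<1$ for some $i\in S$. Successors of doubtful states are doubtful. Let $\Lambda_t(z)$ be the value of the problem started at $(t,z)$, and put
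\[
\mathfrak m=\sup\big\{t^{-3}\max(0,-\Lambda_t(z)):\ (t,z)\text{ doubtful}\big\}.
\]
Honest play shows that $\mathfrak m\le\|F\|_\infty<\infty$. By Assumption~\ref{as:doubt}, an honest first round leads to a doubtful state, so $\Lambda(F)\ge-\mathfrak m$. We will show that $\mathfrak m\le C+\mathfrak m/2$.

Fix a doubtful state $(t,z)$ and let $T=2^NKt^2$, where the integer $K\ge t_*$ is chosen below. Since $f$ is a probability density on $\varphi(J)$, the integral of $f*\gamma_{1/(2T)}$ over $\varphi(J)$ is bounded below by a positive constant. Choose $x\in J$ with $(f*\gamma_{1/(2T)})(\varphi(x))\ge c$.

A member of $S$ whose urn contains both colors first steers toward $x$ as in Lemma~\ref{le:steer}, the others being honest. Each of his announcements has honest probability at least $1/(1+NT)$, so this costs at most $T\log(1+NT)$. By \eqref{eq:harnack},
\[
-\Phi_T^-(Z^T)\le C+CT(M_T-x)^2+T^\eps D_T^2.
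\]
Every moment of the right side is bounded by a constant. Hence the event $\mathcal E=\{\Phi_T^-(Z^T)\ge-\kappa T^\delta/2\}$ satisfies $\Pr(\mathcal E^c)\le CT^{-4}$.

Fix $n>T$. On $\mathcal E$, the coalition next plays the laws $q$ of Lemma~\ref{le:step}(ii) until time $\tau\wedge n$, where
\[
\tau=\inf\{s\ge T:\ v_s(Z^s)<-s^\delta\}.
\]
Write $\Phi_s^-$ for $\Phi_s^-(Z^s)$. The second inequality in Lemma~\ref{le:step}(ii) gives, on $\mathcal E$,
\[
\E\big[e^{\tau^\delta}\one_{\{\tau\le n\}}\mid\mathcal F_T\big]\le\E\big[e^{-\Phi^-_{\tau\wedge n}/\kappa}\mid\mathcal F_T\big]\le Ce^{T^\delta/2}.
\]
Consequently,
\begin{equation}\label{eq:restart}
T^3\Pr(\mathcal E^c)+\E\big[\tau^3\one_{\mathcal E\cap\{\tau\le n\}}\big]\le\frac CT+C\sup_{s\ge T}s^3e^{-s^\delta/2}\le\frac12,
\end{equation}
once $K$ is fixed large enough in terms of $G$ and $\eta$.

At time $T$ on $\mathcal E^c$, and at time $\tau$ on $\mathcal E\cap\{\tau\le n\}$, the coalition restarts with a strategy that is within $1$ of optimal from the current state. By \eqref{eq:restart}, these continuations contribute at least $-\mathfrak m/2-1$ to the expected net payoff.

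On $\mathcal E\cap\{\tau>n\}$ it plays honestly after time $n$. By uniform continuity of $F$, we have $\kappa v_n(Z^n)\le F(M_n)+o(1)$ uniformly in the state as $n\to\infty$. By Lemma~\ref{le:honest}, this continuation is therefore worth at least $\Phi_n^--o(1)$. Let $H'$ be the conditional expected evidence spent between $T$ and $\tau\wedge n$. Since $\Phi_\tau^-<0$, the first inequality in Lemma~\ref{le:step}(ii) gives, on $\mathcal E$,
\[
\E\big[\Phi_n^-\one_{\{\tau>n\}}\mid\mathcal F_T\big]-H'\ge\E\big[\Phi^-_{\tau\wedge n}\mid\mathcal F_T\big]-H'\ge\Phi_T^--C\ge-\kappa T^\delta/2-C.
\]
Adding the contributions and letting $n\to\infty$, we get
\[
\Lambda_t(z)\ge-T\log(1+NT)-\kappa T^\delta/2-C-\mathfrak m/2\ge-(C+\mathfrak m/2)\,t^3.
\]
Thus $\mathfrak m\le C+\mathfrak m/2$. As $\mathfrak m$ is finite, Lemma~\ref{le:value} follows.

\emph{Upper bound.} The set $\mathcal Q_S$ is defined by linear equations between probabilities of finite histories. It is therefore convex, and closed under convergence of these probabilities. Since relative entropy is convex, $\mathcal C_S$ is convex.

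It is also lower semicontinuous for weak convergence. Let $\QQ_n\in\mathcal Q_S$ have bounded evidence, and let the laws of $\bar Z$ under $\QQ_n$ converge weakly to $\mu$. The densities $d\QQ_n/d\PP$ are uniformly integrable. By the Dunford--Pettis theorem, a subsequence converges weakly in $L^1(\PP)$ to the density of some $\QQ\in\mathcal Q_S$. Along it, $\QQ_n(A)\to\QQ(A)$ for every event $A$, so $\bar Z$ has law $\mu$ under $\QQ$. Also $H(\QQ|\PP)\le\liminf H(\QQ_n|\PP)$ along this subsequence. This proves lower semicontinuity, and shows that a finite infimum is attained.

Extend $\mathcal C_S$ by $+\infty$ to all finite signed measures on $[0,1]$. It vanishes at the honest law, and its convex conjugate is $\Lambda$. The Fenchel--Moreau theorem gives
\[
\mathcal C_S(\mu)=\sup_{F\in C[0,1]}\Big\{\int F\,d\mu-\Lambda(F)\Big\}.
\]
If $\mu(J)=1$, the Gibbs variational inequality and Lemma~\ref{le:value} give
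\[
\int F\,d\mu\le\kappa\Ent(\mu)+\kappa\log\int_Je^{F/\kappa}\le\kappa\Ent(\mu)+\Lambda(F)+C
\]
for every $F$. Hence $\mathcal C_S(\mu)\le\kappa\Ent(\mu)+C$.
\end{proof}

Among laws carried by a set $A$ of positive measure, $\Ent$ is minimized by the uniform law. Under Assumption~\ref{as:doubt}, the least evidence needed to force the consensus into a Borel set $A\subseteq J$ is therefore
\[
\kappa_S\log\frac1{|A|}+O(1).
\]
Up to a bounded term, it depends on $A$ only through its Lebesgue measure, and on the network only through the degrees.

\subsection{Moving the mean}

The next bound, which has no hidden constant, shows that the constant in Theorem~\ref{th:price} cannot be uniform in the network. Write $\pi(S)=\sum_{i\in S}\pi_i$.

\begin{proposition}\label{pr:mean}
If $\QQ\in\mathcal Q_S$ has evidence $H<\infty$, then
\[
|\E_\QQ\bar Z-\E_\PP\bar Z|\le\pi(S)\big(2+\log(1+H)\big).
\]
\end{proposition}

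\begin{proof}
We may assume $H>0$. Let $y_j^t=(\E_\QQ B_j^t-\E_\PP B_j^t)/d_j$ and $u^t=\E_\QQ[X^{t+1}-Z^t]$. The vector $u^t$ vanishes outside $S$, and
\[
y^0=0,\qquad y^{t+1}=y^t+P\Big(\Big(\frac{y_j^t}{t+1/d_j}\Big)_{j\in V}+u^t\Big).
\]
As $P$ is a contraction of $\ell^1(\pi)$, induction gives
\[
\frac{\|y^n\|_{\ell^1(\pi)}}n\le\pi(S)\sum_{t=0}^{n-1}\frac{\|u^t\|_\infty}{t+1}.
\]
The left side tends to $|\E_\QQ\bar Z-\E_\PP\bar Z|$. We have $\|u^t\|_\infty\le1$, and $\sum_t\|u^t\|_\infty^2\le H/2$ by Pinsker's inequality and the chain rule. With $k=\lceil H\rceil$, the terms with $t<k$ sum to at most $1+\log k$. By the Cauchy--Schwarz inequality, the others sum to at most $\sqrt{H/(2k)}\le1$.
\end{proof}

Moving the expected consensus by $\Delta$ thus requires evidence at least $e^{\Delta/\pi(S)-2}-1$. A large network cannot prevent a poorly connected agent from choosing the distribution of the consensus, but it makes a substantial change of the mean very costly for him.

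\section{Future Work}

Theorem~\ref{th:laws} uses only local information, while the strategies behind the upper bound in Theorem~\ref{th:price} use the whole history. We have not determined the price for a disinformant who sees only his neighbors. We expect it to involve the error with which he can estimate $M_t$, and hence the spectrum of the graph.

Two other questions remain open. One is the price of distributions whose support reaches $0$ or $1$, where the noise degenerates and our constants are not uniform. The other is the game between two coalitions with opposite aims, each paying for its own evidence.

\end{document}
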